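# Voting over All Irreducible Representative Sets Can Be Correct on the Learning Table and Wrong on Almost Every New Object

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two classical logical recognition algorithms on random binary tables with two classes of m objects each. Suppose that the n features are independent within each class, are all informative, and fall into a fixed number of types of linear size. Let m be at least a fixed positive power of n, with ln m = o(n). Then voting over all irreducible representative sets is, with probability tending to 1, free of errors on the table, yet its accuracy on new objects is at most 1/2 + o(1). If the features are balanced, its accuracy tends to 0, although the Bayes error is exponentially small.

In a second model there are a fixed number of balanced features, n uniform noise features, and n ≤ m ≤ n^{O(1)}. There the feature weights defined by irreducible tests rank the features in the reverse order of their accuracy. Under an explicit condition on the distribution, voting over tests of one slightly shorter length attains the Bayes error and identifies the informative features.

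## INTRODUCTION

A logical recognition algorithm looks for fragments of descriptions that distinguish the classes in a learning table, and lets these fragments vote. To avoid counting the same evidence repeatedly, it admits only irreducible fragments, from which no feature can be removed.

The first algorithm of this kind was the test algorithm of Dmitriev, Zhuravlev, and Krendelev [4]. It is the prototype of the estimates calculation model in [16]. Its local counterpart is voting over irreducible representative sets [1, 5]. The same objects occur elsewhere as typical testors [11], as reducts and minimal decision rules [13], and as prime patterns [2].

Zhuravlev [16] proposed to make such heuristics the subject of rigorous mathematics, and constructed algorithms that are correct, that is, free of errors, on a given finite sample. Correctness does not tell us what happens on new objects. Likewise, the importance of a feature is measured in [16, Chapter II, § 2] by the fraction of irreducible tests containing it, but this measure is supported only by a plausibility argument.

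Much is known about the number and length of irreducible fragments. Slepyan [14] studied tests and feature weights for almost all binary tables. Later work of Andreev, Dyukova, and others is described in [5, 10], and random hypergraphs are treated in [3]. In a uniformly random table, however, the two classes have the same distribution, so there is nothing to recognize. To my knowledge, the limiting error of these algorithms on classes that really differ has not been determined. The answer found here is the opposite of what the heuristic intends.

Consider a simple example. The objects of class K₁ are copies of 11…1 and those of K₂ are copies of 00…0, each bit being flipped with probability 0.1. Let x be a new object of K₁. A rule that votes for one class must exclude all table objects of the other. Long irreducible rules greatly outnumber short ones, and the longest are composed of conditions that exclude few objects. The long rules that vote for K₂ are therefore built from the 0.9n ones of x. Those that vote for K₁ are built from its 0.1n zeros. So the wrong class receives more votes.

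We prove four results. All concern binary features and two classes of m objects each.

1°. Let the n features be independent within each class, all informative, and of finitely many types of linear size. Let n^δ ≤ m = e^{o(n)}. Then voting over irreducible representative sets misclassifies almost all objects of at least one class. For balanced features it misclassifies almost all objects of both (Theorem 1).

2°. Let a fixed number of balanced, individually imperfect, possibly dependent features be accompanied by n uniform noise features, with n ≤ m ≤ n^{O(1)}. If some feature is better than chance, the same algorithm answers against the majority of the most accurate features. In particular, given noiseless examples of the majority of three bits, it learns the negation (Theorem 2).

3°. In the model of 2°, a more accurate feature has a smaller test weight. If, in addition, all the non-noise features are better than chance, one of them is the least accurate, and m is a sufficiently large power of n, then the test algorithm copies that worst feature (Theorem 3).

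4°. In the model of 2°, under condition (12) below, voting over all tests of one prescribed length is correct on the table and attains the Bayes error in the limit (Theorem 4).

The negative results concern voting with no restriction on the length or support of a fragment. They do not cover implementations that impose such restrictions.

Several related observations should be credited. Rules of small support are known empirically to be unreliable [8]. Performance below chance has been exhibited for kernel methods on special symmetric configurations [9]. The test weight is, up to normalization, Holler's power index [7], which is known not to be monotone in individual games. The idea of voting over short tests comes from work of Andreev and Kibkalo (see [10]). The benefit of averaging classifiers that fit noisy data is discussed in [15].

Chapter I defines the algorithms and the models. Chapter II estimates the probability of irreducibility and proves concentration of the votes. Chapter III proves result 1°, Chapter IV proves 2° and 3°, and Chapter V proves 4°.

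## CHAPTER I. STATEMENT OF THE PROBLEM. BASIC DEFINITIONS

### § 1. The Algorithms

The learning table has m binary rows from each of the classes K₁ and K₂. For a class index j, put $\bar j=3-j$. For a set T of features and an object x, let $a_j(T,x)$ be the number of rows of class j that agree with x on T.

**Definition 1.** A set T *separates* x from class $\bar j$ if $a_{\bar j}(T,x)=0$. It does so *irreducibly* if no proper subset of T separates.

A separating set T is irreducible exactly when each u ∈ T has a *private row*: a row of class $\bar j$ that differs from x, within T, at u only. If also $a_j(T,x)>0$, the fragment $x_T$ is an *irreducible representative set* of class j.

The algorithm $A_{\rm rep}$ computes the estimates
$$\Gamma_j(x)=\sum_T\omega(a_j(T,x)),$$
where T ranges over the sets that irreducibly separate x from class $\bar j$. We allow either $\omega(a)=a$, which counts supporting objects, or $\omega(a)=\min(a,1)$, which counts rules. In these two cases put, respectively, $\psi(z)=z$ and $\psi(z)=1-e^{-z}$.

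**Definition 2.** A *cross pair* is a pair of rows from different classes. A set T is a *test* if no cross pair agrees on T. A test is *irreducible* if no proper subset of it is a test.

A test is irreducible exactly when each u ∈ T has a *private pair*: a cross pair that differs within T at u only. If one private pair is chosen for each feature, these pairs form a forest on the rows. Indeed, the differences around a cycle sum to zero modulo 2, whereas distinct unit vectors are linearly independent.

The algorithm $A_{\rm test}$ computes $\Gamma_j(x)=\sum_Ta_j(T,x)$, the sum being over all irreducible tests. The *weight* w(u) is the fraction of irreducible tests that contain u.

Each algorithm chooses the class with the larger estimate and refuses in case of a tie. If no cross pair consists of equal rows, both are correct on the table, because a row receives a positive estimate for its own class and zero for the other. In both models below, this holds with probability tending to 1.

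### § 2. Two Models of the Classes

The rows of the table and the new object x are drawn independently from the distributions of their classes. The class of x is 1 or 2 with equal probabilities.

**Model I.** There are n features, independent within each class. They are divided into a fixed number of types, each containing at least δn features. A feature of type τ equals 1 in class j with a fixed probability $\pi_{j\tau}\in(0,1)$, and $\pi_{1\tau}\ne\pi_{2\tau}$. We assume
$$m\ge n^\delta,\qquad \ln m=o(n),$$
where δ > 0 is fixed. The model is *balanced* if $\pi_{1\tau}+\pi_{2\tau}=1$ for all τ.

The Bayes error in Model I is exponentially small in n, since it suffices to count the ones among the features of a single type.

**Model II.** There are r *leading* features, where r is fixed, and n *noise* features. In class j the leading features have a fixed joint distribution $P_j$, with
$$P_1(x_i=1)=P_2(x_i=0)=q_i,\qquad 1/2\le q_i<1 .$$
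The noise features are uniform and independent of each other and of everything else. We assume
$$n\le m\le n^{C_0}$$
for an arbitrary fixed $C_0$.

A feature with value 1 is said to *point to* class 1, and one with value 0 to class 2. Thus $q_i$ is the accuracy of feature i. For a noise feature u we put $q_u=1/2$. For S ⊆ [r] = {1, …, r}, the notation $P_j(x_S)$ means the marginal probability.

Throughout, n → ∞ and
$$L=\ln m,\qquad \ell=\ln(n/L).$$
In both models ℓ → ∞ and ℓ = O(L). In Model II, ℓ ≍ L.

The letters c and C denote positive constants that depend only on the model and may change from line to line. We write $m^{-\infty}$ for a quantity smaller than every fixed power of 1/m, and "w.h.p." for "with probability tending to 1".

## CHAPTER II. THE PROBABILITY OF IRREDUCIBILITY. CONCENTRATION OF ESTIMATES

### § 1. An Occupancy Formula

Irreducibility is a rare event, so we need Poisson approximations with small relative error.

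**Lemma 1.** *Each of several independent trials falls into at most one of the cells 0, 1, …, k. Trial i falls into cell u with probability $p_{iu}$. Put $\lambda_u=\sum_ip_{iu}$ and $D=1+k+\sum_u\lambda_u$. Suppose that all $\lambda_u>0$, that $p_{iu}\le\theta\lambda_u$, and that $\theta D^2\le1/2$. Then the probability that cell 0 is empty and all other cells are occupied is*
$$(1+O(\theta D^2))\,Q,\qquad Q=e^{-\lambda_0}\prod_{u\ne0}(1-e^{-\lambda_u}).\tag{1}$$

*Proof.* Put $p_i=\sum_up_{iu}\le\theta D$. Consider the scheme in which trial i puts an independent Poisson number of points, with mean $p_{iu}$, into each cell u. In this scheme the event has probability Q.

Take an outcome in which a set B of N trials produce one point each, in prescribed cells, and the other trials produce none. The ratio of its original probability to its Poisson probability is
$$\prod_{i\in B}e^{p_i}\prod_{i\notin B}(1-p_i)e^{p_i}.$$
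This lies between $1-\sum p_i^2\ge1-\theta D^2$ and $e^{\theta DN}$.

Now condition the Poisson scheme on the event. A Poisson variable conditioned to be positive is stochastically dominated by one plus the unconditioned variable. Hence the total number N of points is dominated by k + Poisson(D − k). It follows that $\mathbb Ee^{\theta DN}=1+O(\theta D^2)$, which gives the upper bound.

It also follows that $\mathbb EN^2\le2D^2$. Given the cell totals, the points come from independently chosen trials, and each trial has probability at most θ. So two points share a trial with probability at most θD². This gives the lower bound. ∎

### § 2. The Contribution of One Set of Features

Fix a set T and the entries of the table in a subset E ⊆ T of *exposed* columns. In Model II, E includes all leading features of T. The other k′ columns of T are called *fresh*.

Consider first $A_{\rm rep}$. Suppose that in a fresh column u a row of class $\bar j$ agrees with x with probability $\beta_u$, and a row of class j with probability $\alpha_u$. Let β′ and α′ be the products of these probabilities over the fresh columns.

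Let $b_0$ and a be the numbers of rows of classes $\bar j$ and j, respectively, that agree with x on E. For u ∈ E, let $b_u$ count the rows of class $\bar j$ that differ from x within E at u only. Put
$$\lambda_0=b_0\beta',\qquad\lambda_u=b_u\beta'\ \ (u\in E),\qquad\lambda_u=\lambda_0\frac{1-\beta_u}{\beta_u}\ \ (u\text{ fresh}).$$
Define D and Q as in Lemma 1.

**Lemma 2.** *If $a$, $b_0$, and all $b_u$ are at least $b\ge2D^2$, then the expected contribution of T to $\Gamma_j(x)$ in $A_{\rm rep}$ is $(1+O(D^2/b))\,\psi(a\alpha')\,Q$.*

*Proof.* Apply Lemma 1 with θ = 1/b to the rows of class $\bar j$. Cell 0 means agreement with x on T, and cell u means being private for u.

The variable $a_j(T,x)$ is independent of these rows and is binomial with mean z = aα′. This settles the case ω(a) = a. For the other case, use
$$0\le e^{-z}-(1-z/a)^a\le z^2e^{-z}/a\le2(1-e^{-z})/a .\qquad∎$$

For tests we work in Model II. Let $B_0$ count the cross pairs that agree on E, and let $B_u$ count those that differ within E at u only. Now put
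$$\lambda_0=B_02^{-k'},\qquad\lambda_u=B_u2^{-k'}\ \ (u\in E),\qquad\lambda_u=\lambda_0\ \ (u\text{ fresh}).$$

Cross pairs are dependent. To handle this we use the van den Berg–Kesten–Reimer inequality [12]: in a finite product probability space, the probability that several events can be certified by pairwise disjoint sets of coordinates is at most the product of their probabilities.

**Lemma 3.** *Let |T| = O(L) and $2^{k'}\ge m^{1.99}$.*

*1°. If $\lambda_0=O(L^2)$, then T is a test with probability $(1+O(m^{-1/2}))e^{-\lambda_0}$.*

*2°. If $\lambda_0$ and all $\lambda_u$ lie between $m^{-o(1)}$ and o(L), then T is an irreducible test with probability $(1+O(m^{-1/2}))Q$.*

*Proof.* Regard the rows as points of $\{0,1\}^T$. They are independent, and each takes any given value with probability at most $m^{-1.99}$.

Reveal the rows of class 1 in order. Call a row *late* if it is within Hamming distance 2 of an earlier one. Each row is late with conditional probability at most $m^{-0.98}$. So, except with probability $\exp(-m^{0.02})$, there are at most $m^{0.03}$ late rows. This exception can be ignored, since the claimed probabilities are at least $e^{-O(L^2)}$.

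1°. Given class 1, let $p_i\le m^{-0.99}$ be the probability that row i of class 2 equals some row of class 1. Only late rows repeat earlier ones, so $\sum p_i=\lambda_0-O(m^{-0.9})$. Thus $\prod(1-p_i)=\exp(-\lambda_0+O(m^{-0.9}))$.

2°. Let W be the union of the balls of radius 1 around the late rows, so that $|W|\le m^{0.04}$. Let cell 0 consist of W and the rows of class 1. Let cell u consist of the points outside W that are obtained from a row of class 1 by flipping coordinate u.

A point outside W is within distance 1 of at most one row of class 1, so the cells are disjoint. For each u, at most $2m^{0.04}$ rows of class 1 are sent into W by the flip, and at most that many lie in W. Hence the expected numbers of rows of class 2 in the cells differ from $\lambda_0,\lambda_u$ by $O(m^{-0.9})$.

Apply Lemma 1 with $\theta=m^{-0.98}$. With probability $(1+O(m^{-0.8}))Q$, cell 0 is empty and the other cells are occupied. In that case T is an irreducible test.

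It remains to bound the probability that T is an irreducible test and some row of class 2 lies in W. Join any two of the 2m rows whose distance is at most 2. In the case considered, this graph has a component with at least three rows.

By counting spanning trees, the expected number of connected sets of v ≥ 3 rows is at most
$$\binom{2m}{v}v^{v-2}m^{-1.98(v-1)}\le m^{-0.4(v-1)} .$$
Let $\mathcal B_t$ be the event that there are disjoint connected sets of sizes $v_i\ge3$ with $\sum(v_i-1)=t$. Disjoint sets of rows are independent, so $\mathbb P(\mathcal B_t)\le2^tm^{-0.4t}$.

Let $\mathcal P_u$ be the event that u has a private pair. Given class 1, the rows of class 2 produce such a pair independently, with probabilities at most $m^{-0.99}$ whose sum is at most $\lambda_u$. Therefore
$$\mathbb P(\mathcal P_u)\le(1+O(m^{-0.9}))(1-e^{-\lambda_u}).$$

Choose one private pair for each u. Let t ≥ 2 be the sum of v − 1 over the components of sizes v ≥ 3. The chosen pairs form a forest, so at most t of them lie in these components. Each of the others is a component by itself. Hence, for some V ⊆ T with |V| ≤ t, the events $\mathcal B_t$ and $\mathcal P_u$ (u ∉ V) are certified by disjoint sets of rows.

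There are at most $(|T|+1)^t$ choices of V, and $1-e^{-\lambda_u}\ge m^{-o(1)}$. By the quoted inequality, the remaining probability is at most
$$2\prod_{u\in T}(1-e^{-\lambda_u})\sum_{t\ge2}m^{(-0.4+o(1))t}\le Q\,m^{-0.8+o(1)} .\qquad∎$$

The expected vote of a test follows at once. Averaging over the fresh coordinates of x replaces $a_j(T,x)$ by $a2^{-k'}$, whatever the fresh entries of the table are. So the probability in Lemma 3 is multiplied by $a2^{-k'}$.

### § 3. Concentration

The next lemma is a form of Hoeffding's variance calculation for U-statistics [6].

**Lemma 4.** *Let $\xi_1,\dots,\xi_n$ be independent. Let $\mathcal F$ be a family of k-element sets of indices, k = O(L), whose uniformly random member contains any s given indices with probability at most $(CL/n)^s$. For $U\in\mathcal F$, let $h_U\in[0,m]$ be a function of $\xi_U$. Suppose that for some p > 0 and a fixed ε > 0:*

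*(a) $\|\mathbb E(h_U\mid\xi_J)-p\|_2\le pL^CC^{|J|}m^{-1/2}$ whenever J ⊆ U and |J| ≤ εL;*

*(b) $\mathbb Eh_Uh_{U'}\le p^2\exp(s\ell/2+o(L\ell))$, where s = |U ∩ U′|.*

*Then $Z=\sum_Uh_U$ satisfies*
$$\mathbb EZ=(1+o(1))|\mathcal F|p,\qquad\frac{\operatorname{Var}Z}{(|\mathcal F|p)^2}\le\frac{L^C}m\left(e^{CL^2/n}-1\right)+m^{-\infty}.\tag{2}$$
*Condition (b) holds automatically if $p\ge e^{-o(L\ell)}$.*

*Proof.* The mean is given by (a) with J empty.

For J = U ∩ U′, the covariance of $h_U$ and $h_{U'}$ equals the covariance of their conditional expectations given $\xi_J$. It vanishes for s = 0, and is at most $p^2L^CC^s/m$ for s ≤ εL. For a fixed U, the fraction of sets U′ with overlap s is at most $\binom ks(CL/n)^s$. Summing over 1 ≤ s ≤ εL gives the first term in (2).

For s > εL this fraction is at most $e^{-s\ell+O(L)}$. By (b), these overlaps contribute at most $\exp(-\varepsilon L\ell/2+o(L\ell))=m^{-\infty}$. The last assertion follows from $h_U\le m$. ∎

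The variance bound in (2) is at most $m^{-1+o(1)}$ in Model I and $L^C/(nm)$ in Model II.

We apply the lemma with the following conventions. In Model I we condition on x, the $\xi_u$ are the columns, and T = U. In Model II we condition on the leading coordinates of x and on the leading columns. Then $\xi_u$ is a noise column together with $x_u$, and T = S ∪ U for a fixed S ⊆ [r].

Call a set of columns *regular* if, in each class, every pattern on these columns occurs $\mu+O(L^2\sqrt\mu)$ times, where μ is its unconditional expected count. By the Chernoff bound, the leading columns are regular except with probability $e^{-L^3}$. We always assume that they are.

The *nominal value* of $h_U$ is the main term supplied by § 2, with all pattern counts replaced by their unconditional expectations. Nominal parameters $\lambda_0,\lambda_u$ are defined in the same way. They do not depend on which columns of U are exposed.

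**Lemma 5.** *Let $h_U$ be the vote of T, or the indicator that T is a test or an irreducible test. Suppose that |U| = O(L), that the nominal parameters are at most $L^C$, and that the nominal value p is at least $e^{-O(L^2)}$. In the case of tests, suppose also that $2^{|U|}=m^{2+o(1)}$ and that the nominal parameters satisfy the relevant part of Lemma 3. Then (a) holds for sufficiently small ε.*

*Proof.* Expose a set J of s ≤ εL columns of U. For small ε, every nonzero expected pattern count is at least $cmC^{-s}\ge m^{0.99}$, and in the case of tests $2^{k'}\ge m^{1.99}$.

By the Chernoff bound, the exposed columns are regular except with probability $e^{-L^3}$. Since $p\ge e^{-O(L^2)}$, the exception contributes $p\,m^{-\infty}$ to the norm in (a).

For regular columns, Lemma 2 or Lemma 3 applies, and all nonzero counts have relative error $O(L^2C^sm^{-1/2})$. The derivatives of ln ψ(z) and of $\ln(1-e^{-z})$ with respect to ln z lie in [0, 1]. So the logarithm of the main term changes by at most $O(|T|+\lambda_0+1)$ times this error. This is (a). ∎

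## CHAPTER III. CLASSES WITH INDEPENDENT FEATURES

### § 1. The Sets That Dominate the Vote

In this chapter we consider Model I and the algorithm $A_{\rm rep}$.

A *literal type* v is a feature type together with a value, 0 or 1. Let $P_j(v)$ be the probability of that value in class j. Let $n_v(x)$ be the number of features of that type on which x takes that value. An object of a given class is *typical* if every $n_v(x)$ is within $n^{2/3}$ of its expectation in that class. New objects are typical w.h.p.

Fix a typical x from either class, and consider its estimate for class j. Put
$$\beta=\max_vP_{\bar j}(v),\qquad\gamma=\gamma_j=\ln(1/\beta).$$
Call v *weak* if $P_{\bar j}(v)=\beta$. These are the conditions that exclude the fewest objects of class $\bar j$.

The *composition* of T is the vector $\kappa=(k_v)$ that counts the literals of each type in $x_T$. Write $k=\sum k_v$, and let t be the number of literals that are not weak. The expected vote p(κ) of T depends only on κ and j. The expected total vote of the composition is
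$$\mu_j(\kappa,x)=p(\kappa)\prod_v\binom{n_v(x)}{k_v}.\tag{3}$$
Put $G_j(x)=\ln\max_\kappa\mu_j(\kappa,x)$.

With $y_+=\max(y,0)$, define
$$H(y)=(L+y)(\ell-y_+),\qquad y^\circ=(\ell-L)_+/2 .$$
Direct calculation gives
$$H(y^\circ)-H(y)=\begin{cases}(y-y^\circ)^2+(L-\ell)_+\,y,&y\ge0,\\ (y^\circ)^2+\ell|y|,&y<0.\end{cases}\tag{4}$$
In particular, $H(y^\circ)\ge L\ell$.

**Lemma 6.** *The following hold uniformly over typical x.*

*1°. $G_j(x)=H(y^\circ)/\gamma_j+O(L)$.*

*2°. A maximizing composition has k ≍ L and t = o(L).*

*3°. W.h.p., $\ln\Gamma_j(x)=G_j(x)+O(\ln L)$.*

*Proof.* I. *Bounds for one composition.* Put y = γk − L. The expected number of rows of class $\bar j$ that agree with x on T is
$$\lambda=m\prod_vP_{\bar j}(v)^{k_v}\le e^{-y-ct}.$$
The set T separates with probability at most $e^{-\lambda}$. Private rows of different features are distinct, so a union bound shows that they all exist with probability at most $(C\lambda)^k$. Therefore
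$$p(\kappa)\le me^{-\lambda},\qquad p(\kappa)\le m\min(1,C\lambda)^k.\tag{5}$$
Also $\binom nk\le e^{k\ell}L^k/k!\le e^{k\ell+L}$. Hence
$$\ln\mu_j(\kappa,x)\le k\big(\ell-(y+ct)_+\big)+O(L+k).\tag{6}$$

For a lower bound, take $k=\lceil(L+y^\circ)/\gamma\rceil$ literals of a single weak type. There are at least $e^{k\ell-O(L)}$ such sets, and $\lambda=e^{-y}\le1$. Lemma 2, with no exposed columns, gives $p(\kappa)\ge e^{-ky-O(L)}$. Since $y=y^\circ+O(1)$,
$$G_j(x)\ge H(y^\circ)/\gamma-O(L).\tag{7}$$

II. *Heavy compositions.* Let $N=e^{O(L)}$ be the number of compositions. Call κ *heavy* if $\mu_j(\kappa,x)\ge e^{G_j(x)}/N$. For a heavy κ, (6) and (7) give
$$\frac{H(y^\circ)-H(y)}\gamma+k\big[(y+ct)_+-y_+\big]=O(L+k).\tag{8}$$
Both terms on the left are nonnegative. By (4), the first grows quadratically in y, while k = (L + y)/γ. So k = O(L), and both terms are O(L). Together with (6) and (7), this proves 1°.

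It now follows from (4) that
$$-O(L/\ell)\le y\le y^\circ+O(\sqrt\ell).\tag{9}$$
For the upper bound, use the linear term of (4) when ℓ ≤ L/2 and the quadratic term otherwise. Thus k ≍ L. The second term of (8) then gives ct ≤ O(1) + O(L/ℓ) = o(L). This proves 2°.

Dividing $\mu_j(\kappa,x)$ by the number of sets, and using (7) and $H(y^\circ)\ge H(y)$, we also obtain
$$p(\kappa)\ge\exp(-ky_+-O(L)).\tag{10}$$

III. *Concentration.* There are at most $L^C$ heavy compositions, and the others contribute at most $e^{G_j(x)}$ in total. So $\mathbb E\Gamma_j(x)\le L^Ce^{G_j(x)}$. Markov's inequality gives the upper bound in 3°.

For the lower bound, apply Lemma 4 to the sets of a maximizing composition. The condition on $\mathcal F$ holds because every $n_v(x)\ge cn$. By (10), $p(\kappa)\ge e^{-O(L^2)}$, and then (5) gives λ = O(L²). By Lemma 2, p(κ) is asymptotically equal to its nominal value p. Lemma 5 gives (a).

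If ℓ ≤ L or y ≤ 0, then (9) and (10) give $p\ge e^{-O(L\sqrt\ell)}$, so (b) is automatic.

Suppose that ℓ > L and y > 0, and let |U ∩ U′| = s. If both sets vote, choose k private rows for U and k for U′. There are at most $(k+1)^k$ patterns of coincidences between the two lists. A pattern with z common rows can be realized in at most $m^{2k-z}$ ways.

A common row has 2k − s prescribed entries, and any other chosen row has k. Every prescribed entry has probability at most β. So the pattern contributes at most
$$m^{2k-z}\beta^{k(2k-2z)+z(2k-s)}=e^{-2ky+z(\gamma s-L)}\le e^{-2ky+sy},$$
where the last step uses z ≤ k and s ≤ k. By (9) and (10),
$$\mathbb Eh_Uh_{U'}\le p^2e^{sy+O(L\ln L)}\le p^2e^{s\ell/2+o(L\ell)} .$$
Thus (b) holds in all cases. By Chebyshev's inequality, $\Gamma_j(x)\ge e^{G_j(x)}/2$ w.h.p. ∎

### § 2. The Limiting Error

Let $e_j$ be the probability that $A_{\rm rep}$ assigns a new object of class j to the other class. Refusals are not counted as errors.

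**Theorem 1.** *In Model I, $\max(e_1,e_2)\to1$. Thus the accuracy of $A_{\rm rep}$ is at most 1/2 + o(1). If the model is balanced, then $e_1\to1$ and $e_2\to1$.*

*Proof.* Suppose first that $\gamma_1\ne\gamma_2$. Since $H(y^\circ)/L\to\infty$, Lemma 6 shows that the class with the smaller $\gamma_j$ wins w.h.p. on every typical object. The error on the other class tends to 1.

Now let $\gamma_1=\gamma_2$. Let x and x′ be typical objects of classes 1 and 2, respectively. Take a composition κ that maximizes $\mu_1(\kappa,x)$. Since k = O(L) = o(n), formula (3) gives
$$\frac{\mu_1(\kappa,x')}{\mu_1(\kappa,x)}=e^{o(L)}\prod_v\left(\frac{P_2(v)}{P_1(v)}\right)^{k_v}.$$

For a weak type, $P_2(v)=\beta$. Also $P_1(v)\le\beta$, because $\gamma_1=\gamma_2$, and $P_1(v)\ne P_2(v)$ by assumption. So $P_2(v)/P_1(v)$ is a constant greater than 1. All but o(L) of the k ≍ L literals are weak. Therefore $G_1(x')\ge G_1(x)+cL$. In the same way, $G_2(x)\ge G_2(x')+cL$. Adding these inequalities, we get
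$$[G_2(x)-G_1(x)]+[G_1(x')-G_2(x')]\ge2cL.\tag{11}$$

The same comparison in (3), made for two typical objects of one class, shows that $G_j$ varies by only o(L) among them. At least one bracket in (11) is at least cL. By Lemma 6, objects of the corresponding class are misclassified w.h.p.

In a balanced model, complementing all coordinates exchanges the classes. Hence $\gamma_1=\gamma_2$, and we may take x′ to be the complement of x. The two brackets in (11) are then equal, so both are at least cL. ∎

**Corollary.** *Let the two classes be copies of two complementary words, with bits flipped independently with a fixed probability in (0, 1/2). If $n^\delta\le m=e^{o(n)}$, then w.h.p. $A_{\rm rep}$ is correct on the whole table and misclassifies the new object.*

## CHAPTER IV. INFORMATIVE FEATURES AMONG NOISE

### § 1. Formulas for the Estimates

We turn to Model II and treat three sums together. For S ⊆ [r], let $Z_S$ be the part of the sum over the sets T with T ∩ [r] = S. The parameters are as follows.

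| Sum | M | g(S) | $v_k$ | $\psi_k$ |
|---|---|---|---|---|
| $\Gamma_j(x)$ in $A_{\rm rep}$ | $m$ | $P_{\bar j}(x_S)$ | $\psi(mP_j(x_S)2^{-k})$ | $\psi(m2^{-k})$ |
| Number of irreducible tests | $m^2$ | $\sum_{z\in\{0,1\}^S}P_1(z)P_2(z)$ | 1 | 1 |
| $\Gamma_j(x)$ in $A_{\rm test}$ | $m^2$ | $\sum_{z\in\{0,1\}^S}P_1(z)P_2(z)$ | $mP_j(x_S)2^{-k}$ | $m2^{-k}$ |

Thus M is the number of rows or pairs to be separated, and g(S) is the expected fraction that S fails to separate. In all three cases, $1/2\le\psi_{k+1}/\psi_k\le1$.

Call S *admissible* if g(S) > 0, if g(S∖{i}) > g(S) for all i ∈ S, and, in the case of votes, if $P_j(x_S)>0$. For any other S we have $Z_S\le m$ almost surely. Indeed, if g(S) = 0, only T = S can contribute, and in the remaining cases nothing contributes.

For an admissible S, a set with k noise features has nominal value
$$p_k=v_k\,e^{-\lambda}(1-e^{-\lambda})^k\prod_{i\in S}(1-e^{-\lambda_i}),$$
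where $\lambda=Mg(S)2^{-k}$ and $\lambda_i=M[g(S\setminus\{i\})-g(S)]2^{-k}\asymp\lambda$.

Call k *central* if $\exp(-L^{2/3})\le\lambda\le\sqrt L$. Let $Z'_S$ be the part of $Z_S$ with central k. Put
$$\Phi_S=\sum_{k\text{ central}}\binom nkp_k,\qquad F_s(g)=\sum_{k=0}^n\binom nk\psi_k\,e^{-gM2^{-k}}\left(1-e^{-gM2^{-k}}\right)^{k+s}.$$

**Lemma 7.** *For an admissible S, we have $\Phi_S\asymp F_{|S|}(g(S))$, and $\Phi_S$ grows faster than every power of m. Moreover,*
$$\mathbb E(Z_S-Z'_S)\le m^{-\infty}\Phi_S,\qquad\mathbb EZ'_S=(1+o(1))\Phi_S,\qquad\operatorname{Var}Z'_S\le\frac{L^C}{nm}\Phi_S^2 .$$

*Proof.* Let $k_0$ be the value of k for which 1/2 < λ ≤ 1. Its term is at least $\binom n{k_0}e^{-O(L)}\ge e^{cL^2}$.

If $\lambda>\sqrt L$, then $k_0-k\ge\frac12\log_2L$ and $\binom nk\le\binom n{k_0}(CL/n)^{k_0-k}$. Each set contributes at most m. So these values of k contribute $m^{-\infty}\Phi_S$.

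If $\lambda<\exp(-L^{2/3})$, then $k=k_0+d$ with $d\ge L^{2/3}$. Take a union bound over the private rows or pairs of the k noise features. By regularity, each feature has at most 2Mg(S) candidates. Private rows are distinct. Private pairs form a forest, and along a forest the differences on the noise columns are independent and uniform. So T is irreducible with probability at most $(2\lambda)^k\le2^{-(d-1)k}$.

Now $\binom nk\le\binom n{k_0}n^d$ and $2^{k_0}\ge cM\ge cn$. The expected contribution of this k is therefore at most $e^{O(L+d)}2^{-d^2}\Phi_S$. The sum over $d\ge L^{2/3}$ is $m^{-\infty}\Phi_S$.

The same bounds hold for the noncentral terms of $F_{|S|}(g(S))$. Its central terms are within constant factors of those of $\Phi_S$.

For central k we have $2^k=Mm^{o(1)}$ and $p_k\ge e^{-O(L^{5/3})}$. So Lemmas 4 and 5 apply. It remains to add the means and the standard deviations over the O(L) central values. ∎

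The next lemma shows that a set of leading features which separates less has more irreducible completions.

**Lemma 8.** *For fixed s ≥ 0 and fixed 0 < g < g′ ≤ 1, there is c > 0 such that, for large n,*
$$F_{s+1}(g)\le F_s(g)\le m^{-c}F_s(g'),\qquad F_s(g)\le2nF_{s+1}(g/2).$$

*Proof.* The first inequality holds term by term.

For the second, put $\lambda=gM2^{-k}$ and choose a large constant Λ. If k is central and λ > Λ, the ratio of term k + 1 to term k is at least
$$\frac{n-k}{2(k+1)}(1-e^{-\Lambda/2})^{k+1+s}\ge\sqrt n,$$
because k = O(ln n). So the terms with λ ≤ Λ make up a fraction 1 − o(1) of $F_s(g)$.

For these terms $k\ge\log_2m-O(1)$. Replacing g by g′ multiplies each of them by at least $e^{-\Lambda g'/g}\sigma^k$, where
$$\sigma=\inf_{0<\lambda\le\Lambda}\frac{1-e^{-\lambda g'/g}}{1-e^{-\lambda}}>1 .$$
This proves the second inequality.

Finally, term k + 1 of $F_s(g)$ is at most n times term k of $F_{s+1}(g/2)$, and term 0 of $F_s(g)$ is negligible. ∎

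### § 2. Representative Sets Vote against the Best Features

Let $q=\max_iq_i$. Let $I_j(x)$ be the number of leading features of accuracy q that point to class j.

**Theorem 2.** *In Model II, let q > 1/2. Then w.h.p. either $I_1(x)=I_2(x)$, or $A_{\rm rep}$ assigns x to the class with the smaller value of $I_j(x)$.*

*Proof.* Consider the estimate for class j. If a feature i of accuracy q points to class $\bar j$, then S = {i} is admissible, with g(S) = q and $P_j(x_S)=1-q$. For all such i and j, the quantity $\Phi_S$ has the same value $\Phi\asymp F_1(q)$.

Every other nonempty admissible S has g(S) < q. For singletons this is immediate. For larger sets, g(S) < g(S∖{i}) ≤ q. By Lemmas 7 and 8, these sets contribute o(Φ) w.h.p. The same is true of the sets that are not admissible.

The largest contribution comes from S = ∅. By symmetry, however, the variables $Z'_\varnothing$ for the two classes have exactly the same expectation. By Lemma 7, the two contributions therefore differ w.h.p. by at most $L^CF_0(1)/\sqrt{nm}$. By Lemma 8,
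$$F_0(1)\le2nF_1(1/2)\le2n\,m^{-c}F_1(q).$$
Since n ≤ m, the difference is o(Φ). Consequently, w.h.p.,
$$\Gamma_1(x)-\Gamma_2(x)=\big(I_2(x)-I_1(x)+o(1)\big)\Phi .\qquad∎$$

**Corollary.** *Let the objects be uniform on $\{0,1\}^{n+3}$, with the class determined by the majority of the first three bits. If the table has m objects of each class and $n\le m\le n^{C_0}$, then the error probability of $A_{\rm rep}$ tends to 1.*

Indeed, here $q_1=q_2=q_3=3/4$, and the true class always has the larger value of $I_j(x)$.

### § 3. Feature Weights and the Test Algorithm

**Theorem 3.** *In Model II the following hold.*

*1°. There is c > 0 such that, w.h.p., $w(i)\le m^{-c}w(u)$ simultaneously for all features i and u with $q_i>q_u$. In particular, every feature that is better than chance ranks below all n noise features.*

*2°. Suppose that all $q_i>1/2$ and that their minimum q is attained at a single leading feature $i_0$. Fix an integer t with $2^{-t}<2q(1-q)$, and let $m\ge n^{2t-1}$. Then w.h.p. $A_{\rm test}$ assigns x to the class to which $i_0$ points. Its accuracy thus tends to q.*

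*Proof.* For tests, $g(\{i\})=g_i=2q_i(1-q_i)$. This is a strictly decreasing function of $q_i$. Every singleton is admissible, and a larger admissible set containing i has $g(S)<g_i$.

1°. By Lemmas 7 and 8, the number of irreducible tests containing a leading feature i is w.h.p. of order $F_1(g_i)$.

For a noise feature u, regard u as an additional leading feature and apply Lemma 7 to S = {u}. Replacing n by n − 1 changes the central terms by a factor 1 + o(1). So u belongs to at least $cF_1(1/2)$ irreducible tests, except with probability
$$e^{-L^3}+L^C/(nm)=o(1/n).$$
Hence w.h.p. this bound holds for all noise features at once. Lemma 8 now gives the assertion.

2°. Put g = 2q(1 − q). W.h.p. the set S = {i₀} contributes $(P_j(x_{i_0})+o(1))\Phi$ to $\Gamma_j(x)$, where $\Phi\asymp F_1(g)$ does not depend on j. Every other nonempty admissible set has g(S) < g. So all other nonempty sets contribute o(Φ).

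As in Theorem 2, the contributions of S = ∅ to the two classes differ w.h.p. by at most $L^CF_0(1)/\sqrt{nm}$. Repeated use of Lemma 8 gives
$$F_0(1)\le(2n)^tF_t(2^{-t})\le(2n)^tm^{-c}F_1(g).$$
Since $\sqrt{nm}\ge n^t$, this difference is o(Φ). So w.h.p. $\Gamma_1(x)-\Gamma_2(x)$ has the sign of $P_1(x_{i_0})-P_2(x_{i_0})$. ∎

For example, take two leading features with accuracies 0.99 and 0.51, and let m = n³. Then the accuracy of the test algorithm tends to 0.51, and w.h.p. the feature of accuracy 0.99 has the smallest weight in the table.

## CHAPTER V. VOTING OVER SHORT TESTS

The irreducible tests that dominate in Chapter IV have length at least $2\log_2m-O(1)$, and almost all of them consist of noise features only. A little below this length, sets of noise features rarely form tests, and the comparison is reversed.

**Definition 3.** Put $k^*=\lfloor\log_2(m^2/L^{3/2})\rfloor$. The algorithm $A_{\rm short}$ computes $\Gamma_j(x)=\sum_Ta_j(T,x)$ over all tests of length $k^*$, irreducible or not, and chooses the class with the larger estimate. The weight $w^*(u)$ is the fraction of these tests that contain u.

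With g(S) defined as for tests, put $\rho(S)=2^{|S|}g(S)$. We impose the condition
$$\rho([r])<\rho(S)\quad\text{for every proper subset }S\subset[r].\tag{12}$$
It holds in the following two standard cases.

1°. The leading features are independent within each class, and all $q_i>1/2$. Then $\rho(S)=\prod_{i\in S}4q_i(1-q_i)$, and every factor is less than 1.

2°. The objects are uniform, and the label, possibly noisy, depends on all r leading features. That is, $P_1=2^{-r}(1+f)$ and $P_2=2^{-r}(1-f)$, where f has mean zero and depends essentially on each variable. Then $\rho(S)=1-\|\mathbb E(f\mid x_S)\|_2^2$ under the uniform measure, and this is smallest only at S = [r]. The majority example of Chapter IV is of this kind.

**Theorem 4.** *In Model II, assume (12). Then $A_{\rm short}$ is w.h.p. correct on the table, and its accuracy tends to the Bayes accuracy, with refusals resolved arbitrarily. Moreover, in probability, $w^*(i)\to1$ for every leading feature, and the largest weight of a noise feature tends to 0.*

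*Proof.* Put $\Lambda=m^22^{-k^*}$, so that $L^{3/2}\le\Lambda<2L^{3/2}$. A set of length $k^*$ with leading part S has $k=k^*-|S|$ noise features. Its nominal parameter is $\lambda_0=\rho(S)\Lambda=O(L^{3/2})$.

Part 1° of Lemma 3 and Lemmas 4 and 5 therefore apply. W.h.p. the number of tests of length $k^*$ with leading part S is $(1+o(1))N_S$, where
$$N_S=\binom n{k^*-|S|}e^{-\rho(S)\Lambda}.$$
Their total vote for class j is $(1+o(1))N_S\,mP_j(x_S)2^{|S|-k^*}$. If $P_j(x_S)=0$, this vote is exactly zero.

By (12), every proper subset S satisfies $N_S/N_{[r]}\le n^re^{-c\Lambda}\to0$. So almost all tests of length $k^*$ contain all the leading features, and w.h.p.
$$\Gamma_j(x)=\big(P_j(x_{[r]})+o(1)\big)\,N_{[r]}\,m2^{r-k^*}.$$
Thus $A_{\rm short}$ agrees w.h.p. with the Bayes rule whenever $P_1(x_{[r]})\ne P_2(x_{[r]})$. When these probabilities are equal, either answer is optimal.

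Tests of length $k^*$ exist w.h.p. On a row of the table, each of them votes for the class of that row only. So the algorithm is correct on the table.

Finally, regard a noise feature u as an additional leading feature, as in Theorem 3. Since ρ(S ∪ {u}) = ρ(S), the number of tests of length $k^*$ that contain u is at most
$$2\sum_{S\subseteq[r]}\binom{n-1}{k^*-|S|-1}e^{-\rho(S)\Lambda}=O(L/n)\,N_{[r]},$$
except with probability o(1/n). A union bound over u completes the proof. ∎
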